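\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\DeclareMathOperator{\envy}{Envy}
\DeclareMathOperator{\opt}{OPT}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}

\allowdisplaybreaks

\title{\bf Sharp Approximation Thresholds for Fair House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In house allocation, each of $n$ agents receives one of $m\ge n$ houses.
We determine how close to envy-freeness an efficient algorithm can get when no envy-free assignment exists.
The smallest achievable maximum envy, measured in utility, can be approximated in polynomial time to within a factor of $(1+o(1))\ln n/\ln\ln n$, whereas a factor of $(1-\gamma)\ln n/\ln\ln n$ is NP-hard for any constant $\gamma>0$.
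We also determine the threshold for proportionality.
If a proportional assignment exists, then we can efficiently give every agent an $n^{-(1+o(1))\ln n/\ln\ln n}$ fraction of her proportional share, and improving the leading constant in the exponent is NP-hard.
\end{abstract}

\section{Introduction}

The \emph{house allocation} problem asks for an assignment of $m$ houses to $n\le m$ agents in which every agent gets a house of her own \citep{HZ79}.
An assignment is \emph{envy-free} if nobody prefers another agent's house.
Since unassigned houses cause no envy, the difficulty lies in choosing which houses to leave empty.
\citet{GSV19} showed that this choice can be made efficiently when the goal is exact envy-freeness: their algorithm finds an envy-free assignment or reports that there is none.
In the latter case, one would like to find an assignment that is nearly as fair as possible.

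For most measures of fairness studied so far, this has turned out to be intractable.
\citet{KMS21} proved that, under the Small Set Expansion Hypothesis, the maximum number of envy-free agents cannot be approximated to within $n^{1-\gamma}$ for any constant $\gamma>0$.
They also introduced \emph{proportionality} for house allocation, and showed that deciding the existence of a proportional assignment is NP-complete.
\citet{MMS24} gave further hardness results for objectives that count envious or envied agents.
\citet{HKR24} considered sums of envy in combination with welfare requirements, and found several of these problems to be tractable when utilitarian welfare has to be maximized first.
Minimizing the total subsidy that removes all envy is NP-hard \citep{CLSTZ24}, even for binary utilities \citep{DLWZ26}, and envy-freeness itself becomes NP-hard for general pairwise preferences \citep{Kam21}.
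These results do not say whether the \emph{amount} of envy can be kept close to the unavoidable amount.
This objective, the largest gain in utility that any agent could obtain by taking someone else's house, goes back to \citet{LMMS04} in the setting where agents receive bundles.
To our knowledge, no approximation guarantee was known in house allocation either for it or for proportionality.

In this paper, we settle the approximability of the maximum envy, including the leading constant.
We give a polynomial-time algorithm with ratio $(1+o(1))\ln n/\ln\ln n$ for arbitrary utilities and any number of houses, and we show that the ratio $(1-\gamma)\ln n/\ln\ln n$ is NP-hard for any constant $\gamma>0$.
Thus, the tractability of exact envy-freeness extends to instances with envy, at a small but unbounded loss.
For proportionality, the threshold turns out to be quasi-polynomial.
On instances that admit a proportional assignment, we can efficiently guarantee every agent an $n^{-(1+o(1))\ln n/\ln\ln n}$ fraction of her share, while an $n^{-(1-\gamma)\ln n/\ln\ln n}$ fraction is NP-hard.
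In particular, no inverse polynomial fraction can be guaranteed unless P $=$ NP.
Our reductions start from {\scshape Exact 3-Set Cover} and do not use the PCP theorem.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$.
An instance consists of a set $A$ of $n$ agents, a set $H$ of $m\ge n$ houses, and a rational utility $u_a(h)\ge0$, given in binary, for every $a\in A$ and $h\in H$.
An \emph{assignment} is an injection $\phi:A\to H$.
We measure its fairness in two ways.
\begin{itemize}
\item The \emph{envy} of $\phi$ is
\[
\envy(\phi):=\max_{a,a'\in A}\bigl(u_a(\phi(a'))-u_a(\phi(a))\bigr).
\]
It is nonnegative, and it is zero exactly when $\phi$ is envy-free.
The problem of minimizing it is called {\scshape Minimum Envy Assignment}, and $\opt$ denotes the minimum.
\item For $\alpha\in(0,1]$, the assignment $\phi$ is \emph{$\alpha$-proportional} if every agent $a$ satisfies
\[
u_a(\phi(a))\ge\frac{\alpha}{n}\sum_{a'\in A}u_a(\phi(a')).
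\]
The case $\alpha=1$ is proportionality as defined by \citet{KMS21}.
\end{itemize}
Let $\kappa(n)$ be the least positive integer $K$ with $(K/2)^K\ge n$.
Then $\kappa(n)=(1+o(1))\ln n/\ln\ln n$.
For example, $\kappa(10^6)=10$.

A \emph{circuit} will always be a monotone Boolean circuit.
Each of its gates is an input, an AND gate, or an OR gate.
A gate may have any number of \emph{children} (the gates that it reads) and \emph{parents}; an empty AND is true and an empty OR is false.
The output gate has no parent and is called the \emph{root}.
The \emph{size} is the number of gates plus the number of wires.
A circuit \emph{accepts} a set $S$ of inputs if the root is true when exactly the inputs in $S$ are true.
It is \emph{$K$-blocked} if its inputs are partitioned into \emph{blocks}, each of which is identified with the grid $[5K]^K$.

In {\scshape Exact 3-Set Cover (X3C)}, we are given $3$-element subsets $E_1,\dots,E_N$ of a universe, and we ask whether some of them partition the universe.
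This problem is NP-complete \citep{GJ79}.
By repeating sets, we may assume that $N$ is at least the size of the universe and exceeds any desired constant.

\section{Envy-Freeness}

Our main results are the following two theorems.

\begin{theorem}\label{thm:alg}
There is a polynomial-time $\kappa(n)$-approximation algorithm for {\normalfont\scshape Minimum Envy Assignment}.
\end{theorem}

\begin{theorem}\label{thm:hard}
For any constant $\gamma\in(0,1)$, it is NP-hard to distinguish instances with $\opt\le1$ from instances with $\opt>(1-\gamma)\ln n/\ln\ln n$.
This holds even when $m\le2n$ and all utilities are integers of magnitude $O(\log n)$.
\end{theorem}

\subsection{The Algorithm}

We treat additive and multiplicative envy together.
A \emph{tolerance} is a function of the form $\tau(z)=z-\varepsilon$ with $\varepsilon\ge0$, or $\tau(z)=\beta z$ with $0<\beta\le1$, where the parameter is rational.
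Its $j$-fold iterate is denoted by $\tau^j$.
An assignment $\phi$ is \emph{$\tau$-envy-free} if $u_a(\phi(a))\ge\tau(u_a(\phi(a')))$ for all $a,a'\in A$.

\begin{lemma}\label{lem:alg}
Let $K=\kappa(n)$.
There is a polynomial-time algorithm that, given an instance and a tolerance $\tau$, either correctly reports that no $\tau$-envy-free assignment exists, or outputs a $\tau^K$-envy-free assignment $\phi$.
In the latter case, we also have $u_a(\phi(a))\ge\tau^K(u_a(\psi(a)))$ for every agent $a$ and every $\tau$-envy-free assignment $\psi$.
\end{lemma}

The last sentence says that the output is nearly optimal for all agents at once.
Let us first see how the lemma implies the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The value $\opt$ is one of the at most $nm^2$ nonnegative differences $u_a(h)-u_a(h')$.
For each such difference $\varepsilon$, run the algorithm of Lemma~\ref{lem:alg} with $\tau(z)=z-\varepsilon$, and return the best assignment found.
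The run with $\varepsilon=\opt$ produces an assignment with envy at most $\kappa(n)\cdot\opt$.
\end{proof}

Like the algorithm of \citet{GSV19}, ours deletes houses that cannot be used until the remaining houses admit a suitable matching.
We identify the houses to delete by linear programming.
The existence of the matching rests on the following inequality.

\begin{lemma}\label{lem:ineq}
If $0=F_0<F_1\le\dots\le F_{K+1}\le(K/2)^KF_1$, then
\[
\sum_{j=1}^K\frac{F_j-F_{j-1}}{F_{j+1}}\ge1.
\]
\end{lemma}

\begin{proof}
Let $r_j:=F_j/F_{j+1}$, so that $r_0=0$ and the $j$th summand is $r_j-r_{j-1}r_j\ge0$.
The AM--GM inequality gives
\[
r_1+\dots+r_K\ge K(F_1/F_{K+1})^{1/K}\ge2.
\]
Let $O_i$ and $E_i$ be the sums of the $r_j$ with $j\le i$ over odd and even $j$, respectively.
There is a first index $i\le K$ at which one of these sums is at least $1$.
Only one sum changes at each step, so the other is still less than $1$.
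Every product $r_{j-1}r_j$ with $j\le i$ occurs in the expansion of $O_iE_i$.
Hence, the first $i$ summands add up to at least
\[
O_i+E_i-O_iE_i=1-(1-O_i)(1-E_i)\ge1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
For $H'\subseteq H$, let $\mathrm{LP}(H')$ be the following system in nonnegative variables $x_{a,h}$ for $a\in A$ and $h\in H'$, where $y_h$ abbreviates $\sum_{a\in A}x_{a,h}$:
\begin{align}
\sum_{h\in H'}x_{a,h}&=1&&\text{for all }a\in A;\nonumber\\
\sum_{h'\in H':\ u_a(h')\ge\tau(u_a(h))}x_{a,h'}&\ge y_h&&\text{for all }a\in A,\ h\in H'.\label{eq:lp}
\end{align}
The incidence vector of any $\tau$-envy-free assignment that only uses houses in $H'$ is a solution.
The algorithm proceeds as follows.
\begin{itemize}
\item Start with $H':=H$.
As long as there is a house $h\in H'$ such that $\mathrm{LP}(H')$ has no solution with $y_h=1$, delete $h$ from $H'$.
\item If $H'=\emptyset$, report that no $\tau$-envy-free assignment exists.
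\item Otherwise, let $U_a:=\max_{h\in H'}u_a(h)$.
Output a matching that gives every agent $a$ a house $h\in H'$ with $u_a(h)\ge\tau^K(U_a)$.
\end{itemize}
This takes polynomial time.
By induction, a house that is used by some $\tau$-envy-free assignment is never deleted.
Therefore, a negative report is correct, and the matching in the last step has both claimed properties.
It remains to prove that this matching exists.

For each agent $a$, fix a house $h_a\in H'$ with $u_a(h_a)=U_a$, along with a solution of $\mathrm{LP}(H')$ in which $y_{h_a}=1$.
Let $x$ be the average of these $n$ solutions.
It is a solution with $y_{h_a}\ge1/n$ for every $a$.
Define $z_{a,h}:=x_{a,h}/y_h$ if $y_h>0$, and $z_{a,h}:=0$ otherwise.
Then $\sum_az_{a,h}\le1$ for every house $h$.

Fix an agent $a$.
Let $G^a_0:=\emptyset$ and $G^a_j:=\{h\in H'\mid u_a(h)\ge\tau^j(U_a)\}$ for $j\ge1$, and put $F_j:=\sum_{h\in G^a_j}x_{a,h}$.
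The sets $G^a_j$ are increasing, and constraint~\eqref{eq:lp} for the house $h_a$ yields
\[
1/n\le F_1\le\dots\le F_{K+1}\le1.
\]
Moreover, if $h\in G^a_j$, then $\tau(u_a(h))\ge\tau^{j+1}(U_a)$, so \eqref{eq:lp} gives $y_h\le F_{j+1}$.
Since $(K/2)^K\ge n$, Lemma~\ref{lem:ineq} shows that
\[
\sum_{h\in G^a_K}z_{a,h}=\sum_{j=1}^K\ \sum_{h\in G^a_j\setminus G^a_{j-1}}z_{a,h}\ge\sum_{j=1}^K\frac{F_j-F_{j-1}}{F_{j+1}}\ge1.
\]
Consequently, every set $A'\subseteq A$ satisfies
\[
|A'|\le\sum_{a\in A'}\sum_{h\in G^a_K}z_{a,h}\le\Bigl|\bigcup_{a\in A'}G^a_K\Bigr|,
\]
and the matching exists by Hall's theorem.
\end{proof}

\subsection{Hardness of Approximation}

We prove Theorem~\ref{thm:hard} by passing through a gap problem for circuits.

\begin{lemma}[Gap]\label{lem:gap}
For any constant $\gamma\in(0,1)$, there is a polynomial-time algorithm that takes an {\normalfont\scshape X3C} instance with $N$ sufficiently large, and produces an integer $K$ and a $K$-blocked circuit of size $Z\ge N$ such that $K\ge(1-\gamma)\ln Z/\ln\ln Z$ and the following properties hold:
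\begin{enumerate}
\item For a YES instance, the circuit accepts a set that contains at most one input from each block.
\item For a NO instance, every accepted set contains at least a quarter of some block.
\end{enumerate}
\end{lemma}

\begin{lemma}[Reduction]\label{lem:red}
There is a polynomial-time algorithm that takes a $K$-blocked circuit of size $Z$ with at least one block, and produces a house allocation instance with $(5K)^K\le n=O(Z)$, $m\le2n$, and utilities in $\{0,1,\dots,2K+2\}$, such that the following properties hold:
\begin{enumerate}
\item If the circuit accepts a set that contains at most one input from each block, then there is an assignment with envy at most $1$ in which every agent envies at most one other agent.
\item If there is an assignment with envy at most $K$, then the circuit accepts a set that contains at most a fifth of each block.
\end{enumerate}
\end{lemma}

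\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:gap} with $\gamma/2$ in place of $\gamma$, and then apply Lemma~\ref{lem:red}.
A YES instance of {\scshape X3C} leads to $\opt\le1$.
A NO instance leads to $\opt>K$, and hence to $\opt\ge K+1$ by integrality.
Since $n=O(Z)$ and $n$ tends to infinity with $N$, we have $K\ge(1-\gamma)\ln n/\ln\ln n$ for large $N$.
Finally, $(5K)^K\le n$ implies that the utilities are $O(\log n)$.
\end{proof}

We prove Lemma~\ref{lem:red} first.
One group of agents evaluates the circuit, and a second group limits the number of true inputs in each block.
A single true input sets off a cascade of $K$ rounds in the second group, with an envy of only $1$ in each round.
However, there are too few houses to serve many true inputs at once.

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Subdivide every wire between an OR gate and a child of it by a new AND gate, called a \emph{selector}.
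Now all children of OR gates are selectors, every selector has exactly one parent, and all parents of the other gates are AND gates.
A \emph{line in direction $j\in[K]$} is a set of $5K$ points of a block that agree in all coordinates except the $j$th.
Let $T:=K+1$.

We create a house $h_v$ for every gate $v$ (including the inputs), a house $o_v$ for every selector $v$, and a house for every line of every block.
Let $m_0$ be the number of these houses.
We also create $m_0+1$ \emph{anchor houses}, one of which is denoted by $h^*$.
The agents are as follows, where all unspecified utilities are $0$.
\begin{itemize}
\item Every gate $v$ has a \emph{guard} $g_v$, who values $h_v$ at $2T$.
If $v$ is the root, she values $h^*$ at $T$.
If $v$ is a selector, she values $o_v$ at $T$.
Otherwise, she values $h_p$ at $T$ for every parent $p$ of $v$.
\item Every OR gate $p$ has a \emph{chooser} $c_p$, who values $h_p$ at $T$, and $o_v$ at $T$ for every child $v$ of $p$.
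\item Every input $v$ has a \emph{grid agent} $e_v$, who values $h_v$ at $T$.
For each $j\in[K]$, she values the line through $v$ in direction $j$ at $T-j$.
\item There are $m_0+1$ \emph{anchor agents}, who value every anchor house at $T$.
\end{itemize}
Let $n_0$ be the number of agents other than the anchor agents, and add $n_0$ \emph{spare houses} that nobody values.
Then $n=n_0+m_0+1$, exactly $n-1$ houses are not anchor houses, and $m\le2n$.
A block has $K(5K)^{K-1}$ lines, which is a fifth of its number of points.
It follows that $(5K)^K\le n=O(Z)$.
We now verify the two properties.

\begin{enumerate}
\item Let $S$ be an accepted set with at most one input from each block.
Choose one true child for every OR gate that is true under $S$.
Let $W$ be the smallest set of gates that contains the root, all children of its AND gates, and the chosen children of its OR gates.
All gates in $W$ are true, so the inputs in $W$ belong to $S$.

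Give the anchor houses to the anchor agents, and give $h_v$ to $g_v$ for each $v\in W$.
For each OR gate $p\in W$ with chosen child $v$, give $o_v$ to $c_p$.
Next, consider a block that has an input $\sigma\in W$.
Define $V_{-1}:=\emptyset$ and
\[
V_j:=\{v\in[5K]^K\mid v_i=\sigma_i\text{ for all }i>j\}\qquad(0\le j\le K),
\]
so that $V_0=\{\sigma\}$ and $V_K$ is the entire block.
For $0\le j<K$ and $v\in V_j\setminus V_{j-1}$, give $e_v$ the line through $v$ in direction $j+1$.
A line in this direction meets $V_j$ at most once, so no house is used twice.
All remaining agents receive spare houses.

The anchor agents, as well as the guards and choosers of the gates in $W$, receive a favorite house.
The other guards and choosers value no assigned house, by the definition of $W$.
The same holds for the grid agents of any block that is disjoint from $W$.

Finally, consider a grid agent $e_v$ with $v\in V_j\setminus V_{j-1}$ in a block as above, where $0\le j\le K$.
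Her utility is $K-j$.
The houses that she prefers to her own are $h_v$ and her lines in the directions $1,\dots,j$.
If $j=0$, this leaves only $h_v$, which has value $K+1$.
If $j\ge1$, then $h_v$ is unassigned.
Her lines in the directions $i<j$ are unassigned too, because every assigned line in direction $i$ lies within $V_i$, whereas $v\notin V_i$.
This leaves only her line in direction $j$, which has value $K-j+1$.
In both cases, she envies at most one agent, and by at most $1$.

\item Suppose that $\envy(\phi)\le K$.
We use two consequences of this bound.
\begin{itemize}
\item[(a)] An agent who values some assigned house at $T$ must have positive utility.
\item[(b)] If $h_v$ is assigned, then it is assigned to $g_v$, since her utility must be at least $2T-K>T$.
\end{itemize}
As only $n-1$ houses are not anchor houses, some anchor house is assigned.
By (a), every anchor agent holds an anchor house.
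In particular, $h^*$ is held by an anchor agent.

Call a gate $v$ \emph{active} if $h_v$ is assigned.
The guard of the root has positive utility by (a) and does not hold $h^*$, so the root is active.
Let $p$ be an active AND gate, and let $v$ be a child of $p$.
The guard $g_v$ has positive utility by (a), and she cannot hold the house of any parent of $v$ by (b).
Hence, $v$ is active.
Now let $p$ be an active OR gate.
By (a) and (b), the chooser $c_p$ holds $o_v$ for some child $v$.
Applying (a) to $g_v$ shows that she holds $h_v$, so $v$ is active.

Let $S$ be the set of active inputs.
By induction from the inputs upward, every active gate is true under $S$, and so $S$ is accepted.
For every $v\in S$, (a) and (b) force $e_v$ to hold a line of her block.
Thus, $S$ contains at most a fifth of each block.\qedhere
\end{enumerate}
\end{proof}

It remains to prove Lemma~\ref{lem:gap}.
This lemma is a gap version of {\scshape Minimum Monotone Satisfying Assignment}, a problem studied by \citet{ABMP01} and \citet{DS04}.
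Their inapproximability factors are smaller than any power of the circuit size, and we need a factor that is almost linear, so we give a direct proof.
The idea that a small set of true inputs should encode only a few candidate solutions appears in the work of \citet{Uma99}, and \citet{Mar13} used hashing inside monotone circuits for a similar purpose.
Our encoding is the folded Reed--Solomon code of \citet{GR08}.
The count of special polynomials below is their list-decoding argument, which builds on that of \citet{PV05}.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix a constant $\eta\in(0,1/4)$ such that $(1-3\eta)/(1+4\eta)>1-\gamma$, and an integer $s\ge4/\eta$.
Throughout, $N$ is sufficiently large in terms of these constants.
Let $q$ be a prime with $N^{4s}\le q\le2N^{4s}$, let $\F$ be the field with $q$ elements, and let $\omega$ generate its multiplicative group.
Both $q$ and $\omega$ can be found by exhaustive search.
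We build the circuit in four steps, the first three of which are stated as claims.

\begin{claim}\label{cl:code}
We can construct in polynomial time a circuit $C_1$ with input set $\F^s$ that accepts a set of size at most $q^2$ in the YES case, and only accepts sets of size at least $q^{s-1}$ in the NO case.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:code}]
Identify the universe with $\{0,\dots,N'-1\}$, where $N'\le N$.
Define polynomials over $\F$ by $p_j(X):=\sum_{e\in E_j}X^e$ and $p^*(X):=\sum_{e<N'}X^e$.
For $x\in\{0,1\}^N$ and $0\le j\le N$, let $f^x_j:=x_1p_1+\dots+x_jp_j$.
Because $q>N$, the vector $x$ describes an exact cover if and only if $f^x_N=p^*$.

Let $k:=2s(s+1)$.
For a polynomial $f$, a point $r\in\F$, and a tuple $\br=(r_1,\dots,r_k)\in\F^k$, write
\[
f[r]:=\bigl(f(r),f(\omega r),\dots,f(\omega^{s-1}r)\bigr)\in\F^s
\qquad\text{and}\qquad
f[\br]:=(f[r_1],\dots,f[r_k]).
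\]
The circuit $C_1$ accepts $\Lambda\subseteq\F^s$ if and only if, for every $\br\in\F^k$, there exists $x\in\{0,1\}^N$ such that
\begin{equation}\label{eq:accept}
f^x_j[\br]\in\Lambda^k\text{ for all }j\in[N],\qquad\text{and}\qquad f^x_N[\br]=p^*[\br].
\end{equation}
To implement this condition, take a gate $G(\br,j,\bv)$ for every $\br\in\F^k$, $0\le j\le N$, and $\bv=(v_1,\dots,v_k)\in(\F^s)^k$.
The gate $G(\br,0,\bv)$ is true exactly when $\bv=0$.
For $j\ge1$, let
\[
G(\br,j,\bv):=\bigwedge_{i\in[k]}(v_i\in\Lambda)\ \wedge\ \bigl(G(\br,j-1,\bv)\vee G(\br,j-1,\bv-p_j[\br])\bigr).
\]
The root is $\bigwedge_{\br}G(\br,N,p^*[\br])$.
Since $f\mapsto f[\br]$ is linear, this circuit computes the stated condition.
Its size is $O(kNq^{k+sk})$, which is polynomial in $N$.

If $x$ describes an exact cover, then $C_1$ accepts $\{f^x_j[r]\mid j\in[N],\,r\in\F\}$, a set of size at most $Nq\le q^2$.

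Conversely, suppose that $C_1$ accepts a set $\Lambda$ with $|\Lambda|<q^{s-1}$.
We will show that an exact cover exists.
Let $\Delta:=\lceil q^{1-1/s}\rceil\le q$.
Since $\Delta^s>|\Lambda|$, some nonzero polynomial $Q\in\F[Y_1,\dots,Y_s]$ of degree less than $\Delta$ in each variable vanishes on $\Lambda$.
Call a polynomial $f\in\F[X]$ of degree less than $N$ \emph{special} if
\[
Q_f(X):=Q\bigl(f(X),f(\omega X),\dots,f(\omega^{s-1}X)\bigr)
\]
is the zero polynomial.

There are fewer than $q^s$ special polynomials.
Indeed, let $\theta$ be a root of $X^{q-1}-\omega$ in the algebraic closure of $\F$.
Then $\theta^{q^i}=\omega^i\theta$ for all $i\ge0$, so $\theta$ has $q-1\ge N$ distinct conjugates over $\F$.
Hence, the map $f\mapsto f(\theta)$ is injective on polynomials of degree less than $N$.
We also have $f(\omega^i\theta)=f(\theta)^{q^i}$.
If $f$ is special, then $f(\theta)$ is therefore a root of $Q(Y,Y^q,\dots,Y^{q^{s-1}})$.
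As $\Delta\le q$, this univariate polynomial is nonzero and has degree less than $q^s$, which proves the bound.

Let $\cP$ consist of the special polynomials together with $0$, so that $|\cP|\le q^s$.
If $f\notin\cP$ has degree less than $N$, then $Q_f$ is nonzero and has degree at most $s\Delta N$.
For a uniformly random $r\in\F$, it follows that
\[
\Pr\bigl[f[r]\in\Lambda\bigr]\le\frac{s\Delta N}{q}\le2sNq^{-1/s}\le q^{-1/(2s)},
\]
where we used $2sN\le N^2\le q^{1/(2s)}$.
Now choose $\br\in\F^k$ uniformly at random, and consider the following bad events.
\begin{itemize}
\item For some $f\in\cP$, $j\in[N]$, and $\xi\in\{0,1\}$, we have $f+\xi p_j\notin\cP$ but $(f+\xi p_j)[\br]\in\Lambda^k$.
\item For some $f\in\cP\setminus\{p^*\}$, we have $f[\br]=p^*[\br]$.
\end{itemize}
The first event has probability at most $2Nq^s\cdot q^{-k/(2s)}=2N/q$.
The second has probability at most $q^s(N/q)^k\le1/q$.
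Hence, some $\br$ avoids both.
Take a vector $x$ that satisfies \eqref{eq:accept} for this $\br$.
We have $f^x_0=0\in\cP$, and since the first event does not occur, induction gives $f^x_j\in\cP$ for all $j$.
Since the second event does not occur, $f^x_N=p^*$, as desired.
\end{proof}

\begin{claim}\label{cl:dense}
We can construct in polynomial time a circuit $C_2$ with input set $\F^s$ that accepts a set of size at most $q^4$ in the YES case, and only accepts sets of size at least $(1-s^2/q)q^s$ in the NO case.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:dense}]
We use a standard small-bias set \citep{AGHP92}.
Let $D$ be the multiset of the $q^2$ vectors $\lambda\cdot(1,r,\dots,r^{s-1})$ with $\lambda,r\in\F$.
Obtain $C_2$ from $C_1$ by replacing each input $v$ with the AND of the new inputs in $v+D$.
If $C_1$ accepts $\Lambda$, then $C_2$ accepts $\Lambda+D$, which settles the YES case.

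In the NO case, let $S$ be accepted by $C_2$.
Then $\Lambda:=\{v\mid v+D\subseteq S\}$ is accepted by $C_1$, so it has density at least $1/q$ in $\F^s$.
The Cayley multigraph of $\F^s$ generated by $D$ has no edge between $\Lambda$ and $\F^s\setminus S$.
The normalized eigenvalue of this graph at the character indexed by $w\ne0$ equals $\Pr_r[w_1+w_2r+\dots+w_sr^{s-1}=0]$, which lies in $[0,s/q]$.
By the expander mixing lemma \citep{AC88}, two sets with no edge between them have densities whose product is at most $(s/q)^2$.
Thus, $\F^s\setminus S$ has density at most $s^2/q$.
\end{proof}

\begin{claim}\label{cl:size}
We can construct in polynomial time a circuit $C_3$ with $M\ge N$ inputs and size at most $M^{1+\eta}$ that accepts a set of size at most $M^\eta$ in the YES case, and only accepts sets of size at least $M/2$ in the NO case.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:size}]
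The size of $C_2$ is at most $q^c$ for a constant $c$ that depends only on $s$.
Let $t:=\lceil c/(\eta s)\rceil$.
We compose $C_2$ with itself $t$ times.
The inputs of $C_3$ are the strings of length $t$ over the alphabet $\F^s$, so $M=q^{st}$.
Every shorter string $\pi$ has its own copy of $C_2$.
Input $v$ of this copy is identified with the root of the copy for $\pi v$ if $\pi v$ has length less than $t$, and with the input $\pi v$ of $C_3$ otherwise.
The root of $C_3$ is that of the copy for the empty string.

There are at most $M$ copies, so the size is at most $Mq^c\le M^{1+\eta}$.
If $C_2$ accepts $S$, then $C_3$ accepts $S^t$.
In the YES case, this gives an accepted set of size at most $q^{4t}\le M^\eta$.
In the NO case, every copy with a true root has at least $(1-s^2/q)q^s$ true inputs.
Every accepted set therefore has size at least $(1-s^2/q)^tM\ge M/2$.
\end{proof}

The last step is to form the blocks.
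Number the inputs of $C_3$ from $1$ to $M$.
Let $J:=\lfloor M^\eta\rfloor^2\lceil\log_2M\rceil$, and let $K$ be the largest integer such that $B:=(5K)^K\le M/J$.
For each $\ell\in[J]$, take a separate copy of $C_3$ with its own inputs, and partition these inputs into residue classes modulo $\ell$.
Cut each class into blocks of size $B$, filling up its last block with new inputs that no gate reads.
The copy then has at most $M+\ell B\le2M$ inputs.
Our circuit is the OR of the $J$ copies.

In the YES case, let $S$ be a set of size at most $M^\eta$ that $C_3$ accepts.
The product of the positive pairwise differences of its elements is less than $2^J$.
On the other hand, $\operatorname{lcm}(1,\dots,J)\ge2^J$ for $J\ge7$ \citep{Nai82}.
Hence, some $\ell\in[J]$ divides none of these differences.
Placing $S$ in copy $\ell$ gives an accepted set with at most one input from each block.
In the NO case, an accepted set makes the root of some copy true.
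It thus contains at least $M/2$ of the at most $2M$ inputs of this copy, and so at least a quarter of one of its blocks.

Finally, for large $N$, we have $M\le Z\le M^{1+4\eta}$ and $M/J\ge M^{1-3\eta}$.
The maximality of $K$ yields
\[
K\ge(1-3\eta-o(1))\frac{\ln M}{\ln\ln M}\ge\left(\frac{1-3\eta}{1+4\eta}-o(1)\right)\frac{\ln Z}{\ln\ln Z}\ge(1-\gamma)\frac{\ln Z}{\ln\ln Z}.\qedhere
\]
\end{proof}

We remark that the same threshold governs multiplicative envy.
Fix a rational $\beta\in(0,1)$.
If some assignment gives every agent at least $\beta$ times her utility for each other assigned house, then Lemma~\ref{lem:alg} achieves the factor $\beta^{\kappa(n)}$.
Replacing every utility $u$ by $\beta^{-u}$ in Theorem~\ref{thm:hard} shows that, under the same promise, the factor $\beta^{(1-\gamma)\ln n/\ln\ln n}$ is NP-hard to achieve.

\section{Proportionality}

We now turn to proportionality.
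The NP-completeness proof of \citet{KMS21} uses instances in which the proportionality constraints must hold with equality, so it leaves room for very good approximations.
The next theorem shows that the best possible guarantee is in fact inverse quasi-polynomial.

\begin{theorem}\label{thm:prop}
The following statements hold.
\begin{enumerate}
\item There is a polynomial-time algorithm that computes an $n^{-\kappa(n)}$-proportional assignment whenever a proportional assignment exists.
\item For any constant $\gamma\in(0,1)$, it is NP-hard to distinguish instances that admit a proportional assignment from instances that admit no $n^{-(1-\gamma)\ln n/\ln\ln n}$-proportional assignment.
\end{enumerate}
\end{theorem}

\begin{proof}
A proportional assignment is $\tau$-envy-free for $\tau(z)=z/n$, since utilities are nonnegative.
If one exists, then Lemma~\ref{lem:alg} returns an assignment $\phi$ such that every agent $a$ satisfies
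\[
u_a(\phi(a))\ge n^{-\kappa(n)}\max_{a'\in A}u_a(\phi(a'))\ge\frac{n^{-\kappa(n)}}{n}\sum_{a'\in A}u_a(\phi(a')).
\]
This proves the first statement.

For the second, take the instance from the proof of Theorem~\ref{thm:hard}, with $\gamma/2$ in place of $\gamma$.
It has $n$ agents and $m\le2n$ houses, and its parameter $K$ is at least $(1-\gamma/2)\ln n/\ln\ln n$.
Replace every utility $u_a(h)$ by $n^{u_a(h)}$, which has $O(\log^2n)$ bits.
Then add $2n$ new agents and $2n$ new houses.
The new agents value the new houses at $1$ and the old houses at $0$, while the old agents value the new houses at $0$.
The resulting instance has $n':=3n$ agents.

Suppose that the {\scshape X3C} instance is a YES instance.
Take the assignment from the first property of Lemma~\ref{lem:red}, and give the new houses to the new agents.
The new agents envy nobody and thus receive their proportional shares.
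Consider an old agent whose utility is now $z$.
At most one assigned house is worth more than $z$ to her, and that house is worth at most $nz$.
Only $n$ assigned houses have positive value for her, so her total value for the assigned houses is at most $2nz\le n'z$.
Hence, the assignment is proportional.

Suppose now that the {\scshape X3C} instance is a NO instance, and let $\phi$ be $\alpha$-proportional for some $\alpha>0$.
Since $m<n'$, some new house is assigned.
Every new agent then has a positive share and must hold a new house, so the old agents hold old houses.
With respect to the original utilities, their assignment has envy at least $K+1$.
Thus, some old agent has utility $z\ge1$ and values an assigned house at $n^{K+1}z$ or more.
It follows that $z\ge\alpha n^{K+1}z/n'$, and so for large $n$,
\[
\alpha\le3n^{-K}=(n')^{-(1-o(1))K}<(n')^{-(1-\gamma)\ln n'/\ln\ln n'}.\qedhere
\]
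\end{proof}

\section{Concluding Remarks}

We have shown that, unless P $=$ NP, the best polynomial-time approximation ratio for the maximum envy in house allocation is $(1\pm o(1))\ln n/\ln\ln n$.
The same quantity is the exponent in the best guarantee for proportionality on instances where a proportional assignment exists.
Several questions suggest themselves.
\begin{itemize}
\item Can the ratio $\kappa(n)$ be achieved by a combinatorial algorithm, without solving linear programs?
\item Our hard instances for proportionality use utilities of quasi-polynomial magnitude.
What is the best guarantee when the utilities are integers bounded by a fixed polynomial in $n$?
\item What is the best approximation ratio for the sum, over all agents, of each agent's largest envy?
Theorem~\ref{thm:alg} gives an upper bound of $n\cdot\kappa(n)$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Alekhnovich et~al.(2001)]{ABMP01}
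M.~Alekhnovich, S.~Buss, S.~Moran, and T.~Pitassi.
Minimum propositional proof length is NP-hard to linearly approximate.
\emph{Journal of Symbolic Logic}, 66(1):171--191, 2001.

\bibitem[Alon and Chung(1988)]{AC88}
N.~Alon and F.~R.~K. Chung.
Explicit construction of linear sized tolerant networks.
\emph{Discrete Mathematics}, 72:15--19, 1988.

\bibitem[Alon et~al.(1992)]{AGHP92}
N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta.
Simple constructions of almost $k$-wise independent random variables.
\emph{Random Structures \& Algorithms}, 3(3):289--304, 1992.

\bibitem[Choo et~al.(2024)]{CLSTZ24}
D.~Choo, Y.~H. Ling, W.~Suksompong, N.~Teh, and J.~Zhang.
Envy-free house allocation with minimum subsidy.
arXiv:2403.01162, 2024.

\bibitem[Dai et~al.(2026)]{DLWZ26}
S.~Dai, M.~Li, X.~Wu, and Y.~Zhang.
The complexity of minimizing subsidies in envy-free house allocation.
arXiv:2608.22216, 2026.

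\bibitem[Dinur and Safra(2004)]{DS04}
I.~Dinur and S.~Safra.
On the hardness of approximating label-cover.
\emph{Information Processing Letters}, 89(5):247--254, 2004.

\bibitem[Gan et~al.(2019)]{GSV19}
J.~Gan, W.~Suksompong, and A.~A. Voudouris.
Envy-freeness in house allocation problems.
\emph{Mathematical Social Sciences}, 101:104--106, 2019.

\bibitem[Garey and Johnson(1979)]{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem[Guruswami and Rudra(2008)]{GR08}
V.~Guruswami and A.~Rudra.
Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy.
\emph{IEEE Transactions on Information Theory}, 54(1):135--150, 2008.

\bibitem[Hosseini et~al.(2024)]{HKR24}
H.~Hosseini, M.~Kumar, and S.~Roy.
The degree of fairness in efficient house allocation.
arXiv:2407.04664, 2024.

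\bibitem[Hylland and Zeckhauser(1979)]{HZ79}
A.~Hylland and R.~Zeckhauser.
The efficient allocation of individuals to positions.
\emph{Journal of Political Economy}, 87(2):293--314, 1979.

\bibitem[Kamiyama(2021)]{Kam21}
N.~Kamiyama.
The envy-free matching problem with pairwise preferences.
\emph{Information Processing Letters}, 172, 2021.

\bibitem[Kamiyama et~al.(2021)]{KMS21}
N.~Kamiyama, P.~Manurangsi, and W.~Suksompong.
On the complexity of fair house allocation.
\emph{Operations Research Letters}, 49(4):572--577, 2021.

\bibitem[Lipton et~al.(2004)]{LMMS04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{Proceedings of EC}, pages 125--131, 2004.

\bibitem[Madathil et~al.(2024)]{MMS24}
J.~Madathil, N.~Misra, and A.~Sethia.
The cost and complexity of minimizing envy in house allocation.
arXiv:2406.09744, 2024.

\bibitem[Marx(2013)]{Mar13}
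D.~Marx.
Completely inapproximable monotone and antimonotone parameterized problems.
\emph{Journal of Computer and System Sciences}, 79(1):144--151, 2013.

\bibitem[Nair(1982)]{Nai82}
M.~Nair.
On Chebyshev-type inequalities for primes.
\emph{American Mathematical Monthly}, 89(2):126--129, 1982.

\bibitem[Parvaresh and Vardy(2005)]{PV05}
F.~Parvaresh and A.~Vardy.
Correcting errors beyond the Guruswami--Sudan radius in polynomial time.
In \emph{Proceedings of FOCS}, pages 285--294, 2005.

\bibitem[Umans(1999)]{Uma99}
C.~Umans.
Hardness of approximating $\Sigma_2^p$ minimization problems.
In \emph{Proceedings of FOCS}, pages 465--474, 1999.

\end{thebibliography}

\end{document}
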